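# Input density-free linear estimation without asymptotic bias in Wiener systems of bounded order

Claude

*Autonomous unpublished manuscript*

***Abstract*—The static characteristic of a Wiener system is estimated at a point by a weighted sum of $n$ outputs. The dynamics have order at most $d$ and a known stability margin, and the nonlinearity has Hölder smoothness $s\ge1$. The input is i.i.d. with finite variance, and its unknown density is bounded below near the point. Weights computed from the input alone give root mean square error $O(n^{-s/(2s+2d)})$, also for a normalized parallel connection of any number of such systems. For white Gaussian noise and an input density that is $O(1/(1+v^2))$, no linear estimate has a better worst-case rate, and the minimax risk for $B$ parallel branches is $\min\{(B^2/n)^{s/(2s+1)},n^{-s/(2s+2d)}\}$ up to a factor $n^{o(1)}$. For a bounded input density, nonnegative weights attain no polynomial rate in the worst case.**

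***Index Terms*—Linear estimate, minimax rate, nonparametric identification, parallel Wiener system, Wiener system.**

## I. INTRODUCTION

Nonparametric methods for Wiener systems fall into three groups. The first needs a Gaussian input and recovers the inverse of the nonlinearity [2], [3]. The second identifies the linear part, using a finite impulse response [4] or extra information about the nonlinearity [5]. The third averages the outputs that follow a run of nearly constant input and never identifies the dynamics. Mzyk's censored mean [6] is of this kind, and it is consistent. So is the input density-free kernel estimate of Greblicki [1], except that it is asymptotically biased. With runs of length $p$, it converges at the rate $n^{-2/(p+4)}$ to a smoothed version of the characteristic.

We ask whether this trade between bias and rate is forced on every estimate that only weights the outputs. It is forced if the weights are nonnegative: the best worst-case error is then $\exp(-\Theta(\sqrt{\log n}))$. With signed weights the bias can be removed at no cost in rate. For dynamics of order at most $d$ and the smoothness assumed in [1], we attain the rate of [1] with $p=2d$, but toward the true characteristic. No linear estimate is faster. The main device is an all-pass filter, depending on the remote past of the input, that is applied to the kernel.

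A linear estimate also works when Wiener systems are connected in parallel. Such systems are widely used [7], [8], but we know of no minimax theory for them. We find the minimax exponent for every number of branches, and show that the linear estimate has the optimal rate among all estimates once there are $n^{(2d-1)/(4s+4d)}$ branches. The closest rate results known to us concern finitely many regressors and a fixed number of ridge functions [9]–[11]. Here the memory is infinite, the regressors overlap, and the number of branches may grow with $n$.

Several tools are borrowed. Optimization of weights goes back to [12], [13] and was brought to identification in [14]. Bounding the optimum by a feasible point built from the design density is done in [15]. Linear estimates are known not to distinguish a class from its convex hull [16]. The factor $B^2$, and the thresholding and prior used to obtain it, come from the estimation of the sum of a sparse vector [17]. Our frequency cells are those of ridgelet analysis [18], and Lemma 3 uses a truncated decomposition of the kind studied in [19].

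## II. THE PROBLEM

Fix $d\ge1$, $0<\rho<1$ and $s\ge1$, and put $p=2d$. Let $\mathcal K$ be the set of impulse responses $k_j=c^TA^{j-1}b$, $j\ge1$, such that $A$ is a real $d\times d$ matrix of spectral radius at most $\rho$ and $\sum|k_j|\le1$. The realization need not be minimal. With $l=\lceil s\rceil-1$, let
$$\|m\|_s=\max_{j\le l}\sup_v|m^{(j)}(v)|+\sup_{v\ne v'}\frac{|m^{(l)}(v)-m^{(l)}(v')|}{|v-v'|^{s-l}}.$$
The class $\mathcal F_B$ consists of the maps
$$F(z)=\sum_{l=1}^Bm_l(k^{(l)}\cdot z),\qquad k^{(l)}\in\mathcal K,\quad\sum_{l=1}^B\|m_l\|_s\le1,$$
where $z=(z_1,z_2,\ldots)$. The output is
$$Y_i=F(\mathbf U_i)+Z_i,\qquad\mathbf U_i=(U_{i-1},U_{i-2},\ldots),\qquad i=1,\ldots,n.$$
We estimate the static characteristic $F(u,u,\ldots)$ at a fixed $u$. For $B=1$ this is the Wiener system, and the target is $m(\lambda u)$ with $\lambda=\sum k_j$.

The input is i.i.d. with finite variance and unknown density $f$. The disturbance is independent of the input, has zero mean, and satisfies $E(\sum w_iZ_i)^2\le\sigma^2\sum w_i^2$ for all constants $w_i$. A bounded spectral density suffices for this. Upper bounds assume
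$$f\ge f_0>0\quad\text{on }[u-r,u+r]\tag{1}$$
for some $f_0$ and $r>0$. No continuity of $f$ is needed.

Subtracting $u$ from the input and translating each $m_l$ preserves the classes. So we take $u=0$, and the target is $F(0)$. Our estimates use the outputs and the vectors
$$D_i=(U_{i-1},\ldots,U_{i-M}),\qquad M=\lceil\log^2n\rceil.$$
Finite vectors are padded with zeros when necessary. The lower bounds hold even if $f$ and the entire input are known.

The risk of an estimate $\hat\mu$ is
$$\mathcal R(\hat\mu,B)=\sup_{F\in\mathcal F_B}\big[E(\hat\mu-F(0))^2\big]^{1/2}.$$
An estimate is *linear* if it equals $\sum w_iY_i$, with weights depending only on the input. Each member of $\mathcal F_B$ is a convex combination of members of $\mathcal F_1$. By Minkowski's inequality,
$$\mathcal R(\hat\mu,B)=\mathcal R(\hat\mu,1)\quad\text{for every linear }\hat\mu.\tag{2}$$

From now on, $c$ and $C$ denote positive constants independent of $n$, $B$ and $F$, and $n$ is large. A quantity is *negligible* if it decays faster than every power of $n$, uniformly in its free variables. We fix $\rho<\rho'<\tau^2<1$. By Lemma 1 in the Appendix, $|k_j|\le C\tau^{2j}$ on $\mathcal K$.

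## III. THE ESTIMATE

### A. Convergence

Let $T$ be a real linear functional with $|T(F)|\le C$ on $\mathcal F_1$. Define
$$J_T^2=\min_{w\in\mathbb R^n}\Big\{\sup_{F\in\mathcal F_1}\Big|\sum_{i=1}^nw_iF(D_i)-T(F)\Big|^2+\sum_{i=1}^nw_i^2\Big\}.\tag{3}$$
The criterion is strictly convex. With its unique minimizer, put $\hat T=\sum w_iY_i$. Comparison with $w=0$ gives $\sum w_i^2\le J_T^2\le C$. Hence, for $F\in\mathcal F_B$,
$$|\hat T-T(F)|\le J_T+\Big|\sum w_iZ_i\Big|+R,\tag{4}$$
where $R^2=C\sum_i(F(\mathbf U_i)-F(D_i))^2$. Since $|F(\mathbf U_i)-F(D_i)|\le C\sum_{j>M}\tau^{2j}|U_{i-j}|$, the mean $ER^2$ is negligible.

Our estimate $\hat\mu$ is $\hat T$ for $T(F)=F(0)$. It uses $d$, $\rho$ and $s$, but not $f$, $r$, $\sigma$ or $B$.

*Theorem 1:* Let (1) hold. Then, for every $B$,
$$\mathcal R(\hat\mu,B)\le Cn^{-s/(2s+2d)}.$$

*Proof:* Take $h=n^{-1/(2s+p)}$. The function $W_*$ of Lemma 4 in the Appendix has bias $O(h^s)$. By (13), it satisfies the assumptions of Lemma 5 with $v=Ch^{-p}$. Hence $EJ_T^2\le C(h^{2s}+1/(nh^p))\le Ch^{2s}$. Since $E(\sum w_iZ_i)^2\le\sigma^2EJ_T^2$, the theorem follows from (4). ■

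### B. Asymptotic bias

We explain how the bias is removed. Write $z=(x,y)$, where $x$ holds the $p$ most recent inputs and $y=(y_{p+1},\ldots,y_M)$ holds the older ones. A Wiener system is a superposition of waves $e^{\mathrm i\xi\cdot z}$ with $\xi=tk$. A kernel in $x$ alone leaves the factor $\exp(\mathrm i\sum_{j>p}\xi_jy_j)$ in each wave. Averaging this factor produces the bias found in [1].

The first $2d$ terms of an impulse response of order $d$ determine the others [20]. Thus $\xi=(\eta,\Psi(\eta))$, with $\eta\in\mathbb R^p$ and a known map $\Psi$, described in Lemma 1. For a bounded function $g$ with bounded support, define
$$K_g(x,y)=\frac1{(2\pi)^p}\int g(\omega)e^{-\mathrm i\omega\cdot x-\mathrm i\Psi(\omega)\cdot y}d\omega.\tag{5}$$
This is the ordinary kernel $K_g(x,0)$ passed through a filter of modulus one. Its $L^2(dx)$ norm, which governs the variance, does not depend on $y$. When $ge^{-\mathrm i\Psi\cdot y}$ is smooth, Fourier inversion gives
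$$\int K_g(x,y)e^{\mathrm i\eta\cdot x+\mathrm i\Psi(\eta)\cdot y}dx=g(\eta).\tag{6}$$
The remote past has cancelled, for all systems at once.

Two difficulties remain. The kernel must be confined to the set where $f\ge f_0$, and $\Psi$ is not smooth at pole-zero cancellations. Lemmas 2 and 3 deal with them. The corrected kernel changes sign, and this is unavoidable.

*Theorem 2:* Let $f$ be bounded. Every linear estimate $\check\mu$ with nonnegative weights satisfies
$$\mathcal R(\check\mu,1)\ge\exp(-C\sqrt{\log n}).$$
If (1) holds, some such estimate has risk at most $\exp(-c\sqrt{\log n})$.

*Proof:* Let $q=\lceil\sqrt{\log n}\rceil$, and consider the first-order responses $k_j^{(l)}=(1-\rho)(\rho l/q)^{j-1}$, $1\le l\le q$. The Vandermonde formula gives
$$\det[k_j^{(l)}]_{j,l\le q}=(1-\rho)^q\prod_{l=1}^{q-1}l!\,(\rho/q)^l\ge e^{-Cq^2},$$
because $l!/q^l\ge e^{-q}$. Conditioning on all but the $q$ most recent inputs, we see that $(k^{(l)}\cdot\mathbf U_i)_{l\le q}$ has a density bounded by $e^{Cq^2}$. Take $\varepsilon=e^{-C'q}$ with $C'$ large. Then
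$$P\{\max_l|k^{(l)}\cdot\mathbf U_i|\le\varepsilon\}\le(2\varepsilon)^qe^{Cq^2}\le1/(2n).$$

Put $m(v)=cv^2/(1+v^2)$ and $F(z)=q^{-1}\sum_lm(k^{(l)}\cdot z)$. For small $c$, $F\in\mathcal F_q$. We have $F(0)=0$, while with probability at least $1/2$, $F(\mathbf U_i)\ge c\varepsilon^2/(2q)$ for all $i\le n$.

On this event there are two cases. If $\sum w_i\le1/2$, the conditional bias for the constant system $1$ is at least $1/2$ in modulus. Otherwise the conditional bias for $F$ is at least $c\varepsilon^2/(4q)$. One of the cases has probability at least $1/4$, and (2) gives the lower bound.

For the upper bound we use a censored mean, as in [6]. Average those $Y_i$ for which $M$ divides $i$ and $|U_{i-j}|\le\varepsilon\tau^{-j}$ for all $j\le M$, and return $0$ if there are none. By (1) for the first $O(\log(1/\varepsilon))$ lags and Chebyshev's inequality for the rest, each candidate is selected with probability at least $\exp(-C\log^2(1/\varepsilon))$. This exceeds $n^{-1/2}$ for $\varepsilon=\exp(-c\sqrt{\log n})$ with small $c$. The selections are independent, so at least $n^{1/3}$ outputs are averaged, except with negligible probability. Each has $|F(D_i)-F(0)|\le C\varepsilon$. The risk is therefore $O(\varepsilon+n^{-1/6})$. ■

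The lower bound covers the estimate of [1] with a nonnegative kernel, however $p$ and the bandwidth are chosen from the input.

### C. Convergence rate

Put
$$\psi_n(B)=\min\Big\{\Big(\frac{B^2}n\Big)^{s/(2s+1)},\,n^{-s/(2s+2d)}\Big\},\qquad B_n=n^{(2d-1)/(4s+4d)}.$$
The two terms in the minimum agree at $B=B_n$.

*Theorem 3:* Let the disturbance be white Gaussian with variance $\sigma^2>0$, and let $f(v)\le C/(1+v^2)$. Every estimate $\check\mu$ satisfies
$$\mathcal R(\check\mu,B)\ge c\,\psi_n(B)$$
for all $B$. Every linear estimate satisfies $\mathcal R(\check\mu,1)\ge cn^{-s/(2s+2d)}$.

*Proof:* The second claim follows from the first and (2). Since the risk increases with $B$, we may assume $B\le B_n$. Put $h=(B^2/n)^{1/(2s+1)}$ and $N=B^2$, so that $N\le h^{1-p}$. Take $\phi$ and $k^{(1)},\ldots,k^{(N)}$ from Lemma 6, and set
$$F_\theta(z)=\sum_{\nu=1}^N\theta_\nu\phi(k^{(\nu)}\cdot z/h).$$
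Split the indices into $B$ groups of size $B$. Independently in each group, choose one index uniformly and give it the coefficient $c_0h^s/B$. The other coefficients are zero. For small $c_0$, $F_\theta\in\mathcal F_B$, and $F_\theta(0)=c_0h^s$. We compare this mixture with $F=0$.

The output vector is $Y=\Xi\theta+Z$. By Lemma 6, $\|\Xi\|^2\le C_2nh$ with probability at least $7/8$. Fix such an input. Let $\tilde Y$ equal $\theta$ plus white Gaussian noise of variance $\tilde\sigma^2=\sigma^2/(C_2nh)$. Then $Y$ has the law of $\Xi\tilde Y$ plus an independent Gaussian vector with covariance $\sigma^2I-\tilde\sigma^2\Xi\Xi^T\succeq0$. So the hypotheses are no easier to distinguish from $Y$ than from $\tilde Y$.

For $\tilde Y$, the chi-square divergence of the mixture from the null law is
$$\Big(1+\frac{e^{C_2c_0^2/\sigma^2}-1}B\Big)^B-1\le\exp\big(e^{C_2c_0^2/\sigma^2}-1\big)-1.$$
For small $c_0$, the total variation distance between the two laws of the full data is thus at most $1/4$. Under one of them, any estimate errs by at least $c_0h^s/2$ with probability at least $3/8$. ■

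Thus $\hat\mu$ has the optimal rate among all estimates when $B\ge B_n$. For fewer branches, thresholding attains the exponent in Theorem 3.

*Theorem 4:* Let (1) hold, and let the disturbance be white Gaussian. There is an estimate $\tilde\mu$, using $d,\rho,s,r$ and $B$ but not $f$, such that, uniformly in $B$,
$$\mathcal R(\tilde\mu,B)\le n^{o(1)}\psi_n(B).$$

*Proof:* For $B>B_n$ use $\hat\mu$. Otherwise put $h=(B^2/n)^{1/(2s+1)}$. We use $\chi$, $L=\log^3n$ and $T_g$ from the Appendix.

Partition a ball containing the support of $\chi(h\,\cdot)$ into cells. One cell is the unit ball. For $1\le l\le\lceil\log_2(p/h)\rceil$, cut the shell $2^{l-1}<|\omega|\le2^l$ by the cones over the Voronoi cells of a maximal $2^{-l}$-separated subset of the unit sphere. There are at most $n^C$ cells, each of volume at most $C/h$. If a cell of the $l$th shell comes within distance $L$ of a line through the origin, its Voronoi center lies within $CL2^{-l}$ of one of the two directions of that line. So a line comes within distance $L$ of at most $CL^{p-1}\log n$ cells.

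Let $g_\nu$ be $\chi(h\,\cdot)$ restricted to the $\nu$th cell, and let $T_\nu=T_{g_\nu}$. Construct $\hat T_\nu$ and $J_\nu$ by (3). For $F\in\mathcal F_B$, Lemma 4 gives
$$\sum_\nu T_\nu(F)=F(0)+O(h^s).$$
It also shows that $T_\nu(F)$ is negligible outside a set $S_F$ of at most $CBL^{p-1}\log n$ cells. Lemma 5, applied to $W_{g_\nu}$ with $v=n^{o(1)}/h$, gives $EJ_\nu^2\le n^{o(1)}/(nh)$.

Put $t_\nu=J_\nu\log n+1/n$. Let $\tilde\mu$ be
$$\sum_\nu\hat T_\nu\,1\{|\hat T_\nu|>2t_\nu\},$$
clipped to $[-1,1]$. By (4), the Gaussian tail bound, and Markov's inequality for $R$, we have $|\hat T_\nu-T_\nu(F)|\le t_\nu$ for all $\nu$, except with negligible probability. On that event the $\nu$th term differs from $T_\nu(F)$ by at most $3\min\{t_\nu,|T_\nu(F)|\}$. Hence the root mean square error is at most
$$Ch^s+3\sum_{\nu\in S_F}(Et_\nu^2)^{1/2}\le Ch^s+\frac{n^{o(1)}B}{\sqrt{nh}}=n^{o(1)}h^s.\qquad■$$

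## IV. EXAMPLE

For $d=1$, the admissible frequencies form the cone $|\omega_2|\le\rho|\omega_1|$. On it, the phase in (5) is
$$\Psi(\omega)\cdot y=\omega_1\sum_{j=3}^M(\omega_2/\omega_1)^{j-1}y_j.$$
Each direction in the frequency plane represents one possible pole, and it is corrected by the state that this pole would have produced.

The system simulated in [1] has $k_j=2^{1-j}$, a saturated sine as its nonlinearity, and an input uniform on $[-2,2]$. It is a constant multiple of a member of $\mathcal F_1$ with $d=1$, $\rho=1/2$ and $s=2$. By linearity, Theorem 1 recovers $m(2u)$ for $|u|<2$ at the rate $n^{-1/3}$. This is the rate derived in [1] for $p=2$, where the limit is $Em(1.5u+\zeta)$ and $\zeta$ is the contribution of the older inputs. With Gaussian white noise, $n^{-1/3}$ is also the minimax rate for $n^{1/12}$ or more such branches.

## V. FINAL REMARKS

The constant input plays no special role in Theorem 1. Let $(u_1,u_2,\ldots)$ be any prescribed past such that $f\ge f_0$ on every $[u_j-r,u_j+r]$. With $D_i=(U_{i-j}-u_j)_{j\le M}$, the same proof estimates $F(u_1,u_2,\ldots)$, since it never uses equality of the laws of the coordinates. This gives step responses, and it covers systems with $\lambda=0$.

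Unlike the estimate in [1], ours needs bounds on the order and on the poles. By Theorem 3, no linear estimate has a polynomial rate uniformly over all orders. Problem (3) is convex but has infinitely many constraints, and we make no claim about its computational cost. For $B<B_n$, a factor $n^{o(1)}$ remains between Theorems 3 and 4.

## VI. APPENDIX

### A. Realization

Let $\mathcal A_\rho$ be the compact set of $a\in\mathbb R^d$ for which all zeros of $\zeta^d+a_d\zeta^{d-1}+\cdots+a_1$ lie in $|\zeta|\le\rho$. It is contained in the interior of $\mathcal A_{\rho'}$. Let $\Gamma_\rho$ be the cone of real sequences satisfying
$$\xi_{j+d}+a_d\xi_{j+d-1}+\cdots+a_1\xi_j=0,\qquad j\ge1,\tag{7}$$
for some $a\in\mathcal A_\rho$. The Cayley–Hamilton theorem and the companion form show that $\mathcal K=\{k\in\Gamma_\rho:\sum|k_j|\le1\}$. Write $\xi^\circ=(\xi_1,\ldots,\xi_p)$.

For $\omega\in\mathbb R^p$, let $H(\omega)=\det[\omega_{i+j-1}]_{i,j\le d}$. If $H(\omega)\ne0$, let $a(\omega)$ be the unique solution of the first $d$ equations (7) with $\xi^\circ=\omega$. Define the open cone
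$$\mathcal O=\{\omega:H(\omega)\ne0,\ a(\omega)\in\operatorname{int}\mathcal A_{\rho'}\}.$$

*Lemma 1:* There are functions $\Psi_j$ on $\mathbb R^p$, $j>p$, such that $\xi_j=\Psi_j(\xi^\circ)$ for $\xi\in\Gamma_{\rho'}$, and
$$|\Psi_j(\omega)-\Psi_j(\eta)|\le C_0\tau^{2j}|\omega-\eta|.\tag{8}$$
On $\mathcal O$ they are smooth and homogeneous of degree one. If $\omega\in\mathcal O$, $|\omega|\le p$ and $|H(\omega)|\ge\epsilon/2$, where $0<\epsilon\le1$, then for every multi-index $\alpha$,
$$|\partial^\alpha a|\le C_\alpha\epsilon^{-|\alpha|},\qquad|\partial^\alpha\Psi_j|\le C_\alpha\tau^{2j}\epsilon^{-|\alpha|}.$$

*Proof:* A sequence obeying a recurrence with companion matrix $A$ has $j$th term $e_1^TA^{j-1}$ times its initial vector. If the spectral radius is at most $\rho'$, then
$$A^{j-1}=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\tau^2}\zeta^{j-1}(\zeta I-A)^{-1}d\zeta.$$
By compactness, $A^{j-1}$ and each of its derivatives in the coefficients are $O(\tau^{2j})$.

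The difference of two members of $\Gamma_{\rho'}$ obeys a recurrence of order $p$, given by the product of their polynomials. So $\Psi_j$ is well defined and satisfies (8) on $\{\xi^\circ:\xi\in\Gamma_{\rho'}\}$. Extend it to $\mathbb R^p$ with the same Lipschitz constant.

On $\mathcal O$, $\Psi_j(\omega)=e_1^TA^{j-1}(\omega_1,\ldots,\omega_d)^T$, with $A$ the companion matrix of $a(\omega)$. There $a$ is bounded and homogeneous of degree zero, and $Ha$ is a polynomial by Cramer's rule. Leibniz's rule and induction give the bound on $\partial^\alpha a$. The chain rule then gives the bound on $\partial^\alpha\Psi_j$. ■

We put $\Psi=(\Psi_{p+1},\ldots,\Psi_M)$.

### B. Bias

In this subsection and the next, (1) holds, $n^{-1/(2s+1)}\le h\le n^{-1/(2s+p)}$, $\epsilon=h^{1/4}$ and $L=\log^3n$. Fourier transforms are normalized so that $\varphi(x)=\int\hat\varphi(\theta)e^{\mathrm i\theta\cdot x}d\theta$. A generic copy of $D_i$ is written $D=(x,y)$.

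Fix an even Gevrey cutoff $\chi_1$ with values in $[0,1]$. It equals $1$ on $[-1/2,1/2]$, vanishes outside $[-1,1]$, and satisfies $|\hat\chi_1(t)|\le Ce^{-c\sqrt{|t|}}$; see [21, Ch. 1]. On $\mathbb R^p$ put
$$\chi(\omega)=\prod_j\chi_1(\omega_j),\qquad\varphi(x)=\chi(x/r),\qquad\Phi(x)=\frac{\varphi(x)}{\prod_jf(x_j)},$$
with $\Phi=0$ outside $[-r,r]^p$. Then $\int\hat\varphi=1$, and $\int_{|\theta|>L}|\hat\varphi|$ is negligible. Fubini's theorem gives
$$\int\varphi(x)K_g(x,y)e^{\mathrm i\eta\cdot x+\mathrm i\Psi(\eta)\cdot y}dx=\int\hat\varphi(\eta-\omega)g(\omega)e^{\mathrm i(\Psi(\eta)-\Psi(\omega))\cdot y}d\omega.\tag{9}$$

Let $G=\{y:|y_j|\le\delta\tau^{-j},\ p<j\le M\}$. By (8), we can fix $0<\delta\le r$ so small that $\omega\mapsto\Psi(\omega)\cdot y$ has Lipschitz constant at most $r/4$ for every $y\in G$. The $j$th constraint holds with probability at least $\max\{2f_0\delta,\,1-\tau^{2j}EU_0^2/\delta^2\}$. Hence $P(G)\ge c$.

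Choose a smooth $\beta$ with values in $[0,1]$, equal to $1$ on $\mathcal A_\rho$ and compactly supported in $\operatorname{int}\mathcal A_{\rho'}$. Define
$$g_0(\omega)=\chi(h\omega)\chi_1(H(h\omega)/\epsilon),\qquad g_1(\omega)=[\chi(h\omega)-g_0(\omega)]\,\beta(a(\omega)),$$
with $g_1=0$ where $H=0$. The function $g_1$ is smooth, with compact support in $\mathcal O$. Moreover,
$$g_0(\xi^\circ)+g_1(\xi^\circ)=\chi(h\xi^\circ)\quad\text{for }\xi\in\Gamma_\rho.\tag{10}$$
As a polynomial in $\omega_d$, $H$ has degree $d$ and leading coefficient $\pm1$. So $\{|H|\le\epsilon\}$ meets each line parallel to that axis in length at most $2d\epsilon^{1/d}$. Consequently,
$$\operatorname{vol}(\operatorname{supp}g_0)\le Ch^{-p}\epsilon^{1/d}.\tag{11}$$

*Lemma 2:* Let $g=g_1$ and $y\in G$, or let $g\in\{g_0,\chi(h\,\cdot)\}$ and $y=0$. Then (9) differs from $g(\eta)$ by a negligible amount, uniformly in $\eta\in\mathbb R^p$.

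*Proof:* By (6), it suffices to show that $\int_{|x|\ge r/2}|K_g(x,y)|dx$ is negligible. By homogeneity,
$$K_g(x,y)=(2\pi h)^{-p}\int g(\omega/h)e^{-\mathrm iS(\omega)/h}d\omega,\qquad S(\omega)=\omega\cdot x+\Psi(\omega)\cdot y.$$
For $|x|\ge r/2$, the choice of $\delta$ gives $|\nabla S|\ge|x|/2$ on the support of the integrand. By Lemma 1, derivatives of order $l\ge1$ of $g(\omega/h)$ and of $\nabla S$ are $O(\epsilon^{-2l})$ there. Derivatives of order $l\ge0$ of $\nabla S/|\nabla S|^2$ are therefore $O(\epsilon^{-2l}/|x|)$. Integrating by parts $N$ times along this field gives
$$|K_g(x,y)|\le C_Nh^{-p}(h\epsilon^{-2}/|x|)^N=C_Nh^{N/2-p}|x|^{-N}.$$
Since $N$ is arbitrary, the lemma follows. ■

Near pole-zero cancellations we reweight the remote past instead. This costs a factor $n^{o(1)}$, which (11) absorbs.

*Lemma 3:* There is a real function $Q$, vanishing outside $G$, such that $\sup|Q|\le n^{o(1)}$ and $E\{Q(y)e^{\mathrm i\theta\cdot y}\}-1$ is negligible whenever $|\theta_j|\le C_0L\tau^{2j}$ for all $p<j\le M$.

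*Proof:* Let $f_j$ be the density of $y_j$ conditioned on $|y_j|\le\delta\tau^{-j}$. Put $L'=(C_0+1)L$ and $\kappa(v)=\chi_1(v/\delta)\sin(L'v)/(\pi v)$. Define
$$\kappa_j^*=\int\kappa(v)e^{\mathrm i\theta_jv}dv,\qquad f_j^*=\int f_j(v)e^{\mathrm i\theta_jv}dv.$$
We have $\kappa_j^*=\int_{-L'}^{L'}\delta\hat\chi_1(\delta(\theta_j-t))dt$, so $|\kappa_j^*-1|\le\varepsilon_n$ with a negligible $\varepsilon_n$. Also $|f_j^*-1|\le CL\tau^j$.

With $q=\lceil\log^{2/3}n\rceil$, set
$$Q(y)=\frac{1_G(y)}{P(G)}\sum_{|S|\le q}\ \prod_{j\in S}\Big(\frac{\kappa(y_j)}{f_j(y_j)}-1\Big),$$
where $S$ ranges over subsets of $\{p+1,\ldots,M\}$ and $0/0=0$. On the support of $\kappa$ we have $f_j\ge f_0$. Hence $\sup|Q|\le(CML)^q=n^{o(1)}$.

By independence,
$$E\{Q(y)e^{\mathrm i\theta\cdot y}\}=\sum_{|S|\le q}\ \prod_{j\in S}(\kappa_j^*-f_j^*)\prod_{j\notin S}f_j^*.$$
The sum over all $S$ is $\prod\kappa_j^*$, which differs negligibly from $1$. For any $t\ge1$, the omitted terms total at most
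$$t^{-q}\prod_j\big(1+t|\kappa_j^*-f_j^*|\big)\le t^{-q}(1+t\varepsilon_n)^M\prod_{j\ge1}(1+CLt\tau^j).$$
Take $t=\exp(\sqrt{\log n})$. The last product is at most $\exp(C\log^2(Lt))\le n^C$, whereas $t^{-q}\le\exp(-\log^{7/6}n)$. ■

For measurable $g$ with $|g|\le1$ and bounded support, define
$$W_g(x,y)=\Phi(x)K_g(x,y)Q(y),\qquad T_g(F)=\operatorname{Re}\int\varphi(x)K_g(x,0)F(x,0)dx.$$
The corrected kernel is
$$W_*(x,y)=\Phi(x)K_{g_1}(x,y)\frac{1_G(y)}{P(G)}+W_{g_0}(x,y).$$

*Lemma 4:* The following hold uniformly in $g$ and in $F(z)=m(k\cdot z)\in\mathcal F_1$.

(a) $|T_g(F)|\le C$, and $\operatorname{Re}E\{W_g(D)F(D)\}-T_g(F)$ is negligible. If $g$ vanishes within distance $L$ of $\{tk^\circ:t\in\mathbb R\}$, then $T_g(F)$ is negligible.

(b) Both $T_{\chi(h\cdot)}(F)$ and $E\{W_*(D)F(D)\}$ equal $F(0)+O(h^s)$.

*Proof:* On $[-r,r]^p\times G$ we have $|k\cdot z|\le C_1$. Let $\tilde m(v)=m(v)\chi_1(v/(2C_1))$, and write $\hat m$ for its Fourier transform. Then $\|\tilde m\|_s\le C$, and $\tilde m$ is Lipschitz with bounded support. So, on that set,
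$$F(z)=\int\hat m(t)e^{\mathrm itk\cdot z}dt,\qquad\int(1+t^2)|\hat m(t)|^2dt\le C.\tag{12}$$
In particular, $\int|\hat m|\le C$.

By (9), $T_g(F)=\operatorname{Re}\int\hat m(t)(\hat\varphi*g)(tk^\circ)dt$. This gives the first and last claims of (a). For $\xi\in\Gamma_\rho$ and $\eta=\xi^\circ$, (9) also gives
$$E\{W_g(D)e^{\mathrm i\xi\cdot D}\}=\int\hat\varphi(\eta-\omega)g(\omega)\,E\{Q(y)e^{\mathrm i(\Psi(\eta)-\Psi(\omega))\cdot y}\}\,d\omega.$$
The region $|\eta-\omega|>L$ contributes negligibly. In the remaining region, (8) and Lemma 3 apply. So the expression differs negligibly from $(\hat\varphi*g)(\eta)$, and (12) completes (a).

Combining this with Lemma 2 and (10), we find that $E\{W_*(D)e^{\mathrm i\xi\cdot D}\}$ differs negligibly from $\chi(h\xi^\circ)$. By Lemma 2, so does $(\hat\varphi*\chi(h\,\cdot))(\xi^\circ)$. Up to negligible terms, both quantities in (b) thus equal
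$$\int\hat m(t)\chi(htk^\circ)dt=\int\hat\chi(x)\,\tilde m(hk^\circ\cdot x)dx.$$
The Schwartz function $\hat\chi$ has integral one, and all its moments of positive order vanish. Taylor's formula gives $m(0)+O(h^s)$. ■

### C. Variance

Both $W_*$ and $W_g$ have the form
$$W(x,y)=\frac{\Phi(x)}{(2\pi)^p}\int\gamma(\omega,y)e^{-\mathrm i\omega\cdot x}d\omega,$$
where $\gamma=0$ for $y\notin G$ and $\sup|\gamma|\le n^{o(1)}$. Put $V(W)=\sup_y\int(|\gamma|+|\gamma|^2)d\omega$. By Lemma 3 and (11),
$$V(W_g)\le n^{o(1)}\operatorname{vol}(\operatorname{supp}g),\qquad V(W_*)\le Ch^{-p}(1+n^{o(1)}\epsilon^{1/d})\le Ch^{-p}.\tag{13}$$
Let $\mathcal U_i$ be the $\sigma$-field generated by $\mathbf U_i$.

*Lemma 5:* Let $W$ have the above form, with $|\gamma|\le\Lambda$ and $\max\{V(W),M\Lambda^2\}\le v\le n$. Suppose that $|\operatorname{Re}E\{W(D)F(D)\}-T(F)|\le\varepsilon$ on $\mathcal F_1$. Then $EJ_T^2\le C(\varepsilon^2+v/n)$.

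*Proof:* Use $w_i=\operatorname{Re}W(D_i)/n$ in (3). We have $|W|\le Cv$, and Plancherel's theorem gives $E\{|W|^2\mid y\}\le Cv$. Thus $E\sum w_i^2\le Cv/n$. It remains to bound the fluctuation of $n^{-1}\sum W(D_i)F(D_i)$ uniformly in $F$.

For $\eta\in\mathbb R^p$, put
$$X_i=W(D_i)e^{\mathrm i(\eta,\Psi(\eta))\cdot D_i},\qquad\Delta(\eta)=\frac1n\sum_i(X_i-EX_i).$$
The variable $\bar X_i=E\{X_i\mid\mathcal U_{i-p}\}$ depends only on the part $y$ of $D_i$. As in (9), $|\bar X_i|\le\Lambda\int|\hat\varphi|$.

We use the following inequality [22, Th. 2.11]. For martingale differences $e_i$ and $q\ge2$,
$$E\Big|\sum e_i\Big|^q\le C_q\Big\{E\Big(\sum E\{|e_i|^2\mid\text{past}\}\Big)^{q/2}+E\max|e_i|^q\Big\}.$$
Take $q=4p$. Along each residue class modulo $p$, the $X_i-\bar X_i$ are martingale differences whose moduli and conditional variances are at most $Cv$. Their total has $L^q$ norm at most $C(\sqrt{nv}+v)$. Along each residue class modulo $M$, the $\bar X_i$ are independent. Their centered total has $L^q$ norm at most $C\Lambda\sqrt{nM}$. Hence
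$$E|\Delta(\eta)|^q\le C(v/n)^{q/2}.$$

The function $\Delta$ is Lipschitz. At the almost all points where $\Psi$ is differentiable, $\partial_l\Delta$ is obtained by inserting the factor $\mathrm i(x_l+\partial_l\Psi(\eta)\cdot y)$ in $X_i$. This factor is bounded on the support of $W$, and $x_l\varphi(x)$ has an integrable Fourier transform. So the same moment bound holds for $\nabla\Delta$.

On each unit cube, Morrey's inequality gives $\sup|\Delta|^q\le C\int(|\Delta|^q+|\nabla\Delta|^q)$. Summing over the $O((1+|t|)^p)$ cubes that cover $\{|\eta|\le|t|\}$ and applying Jensen's inequality, we obtain
$$E\sup_{|\eta|\le|t|}|\Delta(\eta)|^2\le C(1+|t|)^{1/2}v/n.$$
By (12), the fluctuation for $F$ equals $\int\hat m(t)\Delta(tk^\circ)dt$. By the Cauchy–Schwarz inequality, its square is at most
$$C\int(1+t^2)^{-1}\sup_{|\eta|\le|t|}|\Delta(\eta)|^2dt.$$
This bound does not depend on $F$, and its mean is at most $Cv/n$. ■

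### D. The design in the lower bound

Fix a real even Schwartz function $\phi$ with $\phi(0)=1$ and $\hat\phi$ supported in $\{1\le|t|\le2\}$.

*Lemma 6:* Let $f(v)\le C/(1+v^2)$ and $B\le B_n$. Put $N=B^2$ and $h=(N/n)^{1/(2s+1)}$. There are $k^{(1)},\ldots,k^{(N)}\in\mathcal K$ such that the $n\times N$ matrix $\Xi=[\phi(k^{(\nu)}\cdot\mathbf U_i/h)]$ satisfies $\|\Xi\|^2\le C_2nh$ with probability tending to one, uniformly in $B$.

*Proof:* Take distinct $\zeta_1,\ldots,\zeta_d\in(0,\rho)$. Put $k_j^*=c\sum_l\zeta_l^{j-1}$, with $c$ so small that $\sum k_j^*<1$, and let $\omega^*=(k^*)^\circ$. Then $H(\omega^*)$ is $c^d$ times the square of a Vandermonde determinant, and $a(\omega^*)\in\operatorname{int}\mathcal A_\rho$. So every $\omega$ in a small ball around $\omega^*$ is the initial segment of a member of $\mathcal K$.

Since $N\le h^{1-p}$, we can choose $N$ points $\omega^\nu$ in this ball, with first coordinate $\omega_1^*\ne0$ and the other coordinates on a grid of spacing $c_1h$. They define the $k^{(\nu)}$. For $1\le|t|,|t'|\le2$, comparing the first coordinates and then using the triangle inequality gives
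$$|t\omega^\nu-t'\omega^{\nu'}|\ge c\,(|t-t'|+|\omega^\nu-\omega^{\nu'}|).\tag{14}$$

Let $\Xi_i$ be the $i$th row of $\Xi$, written as a column. Given $\mathcal U_{i-p}$, its entries are $\phi(\omega^\nu\cdot x/h+b_\nu)$ with fixed numbers $b_\nu$. Replacing the density of $x$ by $C\prod(1+x_j^2)^{-1}$ increases $E\{\Xi_i\Xi_i^T\mid\mathcal U_{i-p}\}$ in the positive semidefinite order. The Fourier transform of this majorant is at most $Ce^{-|\theta|}$. By (14), the entries of the enlarged matrix are bounded in modulus by
$$C\iint_{1\le|t|,|t'|\le2}e^{-|t\omega^\nu-t'\omega^{\nu'}|/h}dt\,dt'\le Che^{-c|\omega^\nu-\omega^{\nu'}|/h}.$$
Its absolute row sums are at most $Ch$. Therefore $E\{\Xi_i\Xi_i^T\mid\mathcal U_{i-p}\}\preceq ChI$.

We now use the matrix Freedman inequality [23, Th. 1.2]. Suppose that symmetric $N\times N$ martingale differences have largest eigenvalues at most $b$, and that the sum of their conditional squared means $E\{e_i^2\mid\text{past}\}$ has norm at most $v$. Then the largest eigenvalue of their sum exceeds $t$ with probability at most $N\exp(-t^2/(2v+2bt/3))$.

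Apply this to $e_i=\Xi_i\Xi_i^T-E\{\Xi_i\Xi_i^T\mid\mathcal U_{i-p}\}$ along each residue class modulo $p$. Since $|\Xi_i|^2\le CN$, we may take $b=CN$, $v=CNnh$ and $t=nh$. The total failure probability is at most
$$pN\exp(-cnh/N)=pN\exp(-ch^{-2s}).$$
This tends to zero because $N\le n$ and $h\le n^{-1/(2s+p)}$. ■
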